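# VARIATIONAL SETS AND THE LINEARIZATION OF STRONGLY MONOTONE VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the contingent derivative of the weak solution map of a parametric vector equilibrium problem can be obtained by differentiating its scalarizations. The problems considered are single-valued, smooth, cone-convex and strongly monotone, and have a finite dimensional objective space. Let $K$ be a closed convex subset of a Euclidean space and $x_0\in K$. We prove that linearization is valid for all such problems on $K$ solved by $x_0$ if and only if $K$ is parabolically regular at $x_0$ and has a polyhedral tangent cone there. The same condition characterizes an exact chain rule for variational sets of type 2. When it holds, the derivative is described by an explicit linearized problem, with no metric regularity or uniqueness of weights. This formula also holds for obstacle-type constraints in Hilbert spaces. On products of Lorentz cones, deciding membership in the derivative is NP-hard.

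**Keywords.** Parabolic regularity; Sensitivity analysis; Variational sets; Vector equilibrium problems; Weak solution maps.

## 1. Introduction

A central aim of sensitivity analysis in vector optimization is to compute, from the data of a problem, how its solutions move with a parameter. Tanino [1] studied the motion of the efficient values by means of contingent derivatives. For the solutions themselves, Luc et al. [2] used an injectivity condition on the derivative of the objective, and Bao and Cao [3] used an error bound linking values to decisions. The structure of Pareto sets of smooth unconstrained problems was described in [4, 5] under rank or strong convexity conditions.

Variational sets, due to Khanh and Tuan [6], allow one variable to converge at an arbitrary rate. Their calculus was developed in [7]. Weak solution maps of vector equilibrium problems were differentiated in [8, 9] through a set-valued gap map. Wang et al. [10] gave chain and sum rules for variational sets of type 2 under qualification conditions, and described the variational set of the solution map by a linearized equilibrium problem. Their description assumes, among other things, a form of Robinson metric regularity. This is a hypothesis on the unknown solution map, and it can fail even for strongly convex quadratic criteria (Example 5.1).

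For scalar problems, the scope of linearization is known. Following the work of Mignot [11] and Haraux [12], directional differentiability for strongly monotone variational inequalities was characterized by twice epi-differentiability of the constraint set [13, 14, 15]. The weak solutions of a cone-convex vector problem are the solutions of its weighted scalarizations; see [16]. It is therefore natural to ask for which constraint sets the derivatives of the scalarized solutions generate the derivative of the weak solution map. The difficulty is that the weights may converge much more slowly than the solutions. Benko's exact chain rule [17] excludes this effect by an inner calmness assumption, which he verifies for polyhedral maps and certain multiplier maps.

We answer the question for all closed convex sets $K$ in finite dimensions, for smooth, single-valued, strongly monotone problems (conditions (A1)–(A3) in Section 5).

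* Every such problem on $K$ solved by $x_0$ can be linearized if and only if $K$ is parabolically regular at $x_0$ and its tangent cone there is polyhedral. Two squared distances suffice to detect any failure (Theorem 5.2).
* The same condition is equivalent to an exact chain rule for variational sets of type 2 of the projection onto $K\times\mathbb R$ (Theorem 4.1).
* Under this condition, the weak solution map is semi-differentiable and has an explicit derivative. The same is true for sets with bounds in Hilbert spaces with continuous lattice operations, which extends the Mignot–Haraux theorem to vector obstacle problems (Theorem 5.1).

Parabolic regularity was introduced by Rockafellar and Wets [18] and developed by Mohammadi et al. [19] as a sufficient condition for twice epi-differentiability. For the linearization of vector problems it turns out to be necessary. The polyhedrality requirement excludes the singular points of Lorentz and semidefinite cones, where the scalar theory works well. For Lorentz constraints we show that the failure can persist under perturbation of the data, and that recognizing tangent directions is NP-hard.

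The paper is arranged as follows. Section 2 collects definitions and known facts. Section 3 proves a chain rule for variational sets. Section 4 applies it to variational inequalities and proves a converse. Section 5 treats vector equilibrium problems, and Section 6 concludes.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, $Y$ is a Euclidean space, and $Z$ is a normed space. We write $P_\Omega$ for the projection onto a closed convex set $\Omega$, $\delta_\Omega$ for its indicator function, $N_\Omega(x)$ for its normal cone, and $\operatorname{ri}\Omega$ for its relative interior. For a cone $D$, $D^\circ$ is the polar cone and $D^*=-D^\circ$. One-sided directional derivatives are denoted by primes. For a proper lower semicontinuous convex function $q$, $\operatorname{prox}_q(u)$ is the minimizer of $q+\frac12\|\cdot-u\|^2$.

Fix a closed convex set $K\subseteq X$ and $x_0\in K$. Put
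$$K_t:=t^{-1}(K-x_0),\qquad T:=\operatorname{cl}\bigcup_{t>0}K_t,\qquad N:=T^\circ,\qquad T_\eta:=T\cap\eta^\perp\quad(\eta\in N).$$

**Definition 2.1.** [6, 18] Let $M$ be a set-valued map into $X$ and $x_0\in M(w_0)$.

(i) The variational set of type 2 of $M$ at $(w_0,x_0)$ is
$$\overline W(M,(w_0,x_0)):=\{v\mid \exists r_n>0,\ \exists (w_n,v_n)\to(w_0,v):\ x_0+r_nv_n\in M(w_n)\}.$$

(ii) The contingent and lower derivatives at $(w_0,x_0)$ are
$$DM(u):=\{v\mid\exists t_n\to0^+,\ \exists(u_n,v_n)\to(u,v):\ x_0+t_nv_n\in M(w_0+t_nu_n)\},$$
$$\underline DM(u):=\{v\mid\forall t_n\to0^+,\ \forall u_n\to u,\ \exists v_n\to v:\ x_0+t_nv_n\in M(w_0+t_nu_n)\text{ for large }n\}.$$
The map $M$ is semi-differentiable at $(w_0,x_0)$ if these two sets coincide for all $u$.

All three sets are closed.

**Definition 2.2.** [13, 14] For $\eta\in N$, let
$$\varphi_t^\eta(v):=\delta_{K_t}(v)-t^{-1}\langle\eta,v\rangle,\qquad q_\eta(v):=\inf\Big\{\liminf_n\varphi_{t_n}^\eta(v_n)\ \Big|\ t_n\to0^+,\ v_n\rightharpoonup v\Big\}.$$
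The set $K$ is twice epi-differentiable at $x_0$ for $\eta$ if, for all $v\in X$ and $t_n\to0^+$, there are $v_n\to v$ with $\varphi^\eta_{t_n}(v_n)\to q_\eta(v)$.

Thus $q_\eta$ is one half of the second subderivative of $\delta_K$. Both $\varphi^\eta_t$ and $q_\eta$ are nonnegative and vanish at the origin. Moreover, $q_\eta$ is positively homogeneous of degree two, $\operatorname{dom}q_\eta\subseteq T_\eta$, and $q_0=\delta_T$. Under twice epi-differentiability, $q_\eta$ is convex and lower semicontinuous.

**Definition 2.3.** Let $\dim X<\infty$. We call $K$ parabolically regular at $x_0$ if, for every $v\in T$, the Painlevé–Kuratowski limit
$$T^2(v):=\operatorname*{Lim}_{t\to0^+}t^{-1}(K_t-v)$$
exists and is nonempty, and
$$q_\eta(v)=-\sup_{z\in T^2(v)}\langle\eta,z\rangle\quad\text{for all }\eta\in N\cap v^\perp.\tag{2.1}$$

This combines parabolic derivability with the equality in [18, Definition 13.65] and [19, (3.6)]. We do not require the supremum to be attained. The property holds, and $T$ is polyhedral, if $K$ is given near $x_0$ by finitely many $C^2$ constraints satisfying the Mangasarian–Fromovitz condition [18, 19].

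**Lemma 2.1.** ([13]; [18, Corollary 13.43]) *Let $\dim X<\infty$ and $\eta\in N$. Then $P_K$ is directionally differentiable at $x_0+\eta$ if and only if $K$ is twice epi-differentiable at $x_0$ for $\eta$. In this case $P_K'(x_0+\eta;u)=\operatorname{prox}_{q_\eta}(u)$.*

**Lemma 2.2.** [21] *Let $\dim X<\infty$, let $T$ be polyhedral, and let $\eta\in N$. There is $\kappa>0$ such that $\operatorname{dist}(p,T_\eta)\le\kappa|\langle\eta,p\rangle|$ for all $p\in T$.*

The next fact goes back to Klee [22]. We include a short proof.

**Lemma 2.3.** *Let $\dim X<\infty$. If $\operatorname{cone}(N-\eta)$ is closed for every $\eta\in N$, then $N$ is polyhedral.*

*Proof.* Let $\Omega$ be the intersection of $N$ with a cube centered at the origin. Then $R(p):=\operatorname{cone}(\Omega-p)$ is closed for each $p\in\Omega$. It suffices to show that $\Omega$ has finitely many extreme points.

Otherwise, there are extreme points $p_n\to p^0$ with $p_n\ne p^0$. Extracting limit directions successively, we may assume that $p_n-p^0=\sum_{j=1}^rs_{jn}d_j$, where the $d_j$ are orthonormal, $s_{jn}\to0^+$, and $s_{j+1,n}/s_{jn}\to0$. We construct points $p^j=p^{j-1}+\varepsilon_jd_j\in\Omega$, with $\varepsilon_j>0$, such that
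$$R(p^j)\supseteq R(p^0)+\operatorname{span}\{d_1,\dots,d_j\}.$$
Given $p^{j-1}$, the closed cone $R(p^{j-1})$ contains $s_{jn}^{-1}(p_n-p^0-\sum_{i<j}s_{in}d_i)$, and hence its limit $d_j$. Any $\varepsilon_j>0$ with $p^{j-1}+2\varepsilon_jd_j\in\Omega$ then works.

For large $n$ we have $1>s_{1n}/\varepsilon_1>\dots>s_{rn}/\varepsilon_r>0$. So $p_n$ is a convex combination of $p^0,\dots,p^r$ with positive coefficients, a contradiction. □

## 3. Chain Rules

In this section we isolate a property of $K$ that produces test vectors for variational inequalities. We verify it for two classes of sets and then derive a chain rule from it.

**Definition 3.1.** The set $K$ has the *transfer property* at $x_0$ if the following hold for every $\eta\in N$.

(i) $K$ is twice epi-differentiable at $x_0$ for $\eta$, and $\operatorname{dom}q_\eta=T_\eta$.

(ii) Let $v,d\in T_\eta$, $h=(d-v)/2$, $t_n\to0^+$, and $K_{t_n}\ni v_n\to v$. Let $L$ be a bounded linear map from $X$ to a Euclidean space, and let $\varepsilon>0$. Then there are $h_n\to h$ such that, for large $n$,
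$$v_n+h_n\in K_{t_n},\qquad L(h_n-h)=O(t_n),\qquad-\frac{\langle\eta,h_n\rangle}{t_n}\le q_\eta(v+h)-q_\eta(v)+\varepsilon.\tag{3.1}$$

**Proposition 3.1.** *Let $\dim X<\infty$. If $T$ is polyhedral and $K$ is parabolically regular at $x_0$, then $K$ has the transfer property at $x_0$.*

*Proof.* Fix $\eta\in N$ and $t_n\to0^+$, and write $q=q_\eta$ and $\varphi_n=\varphi^\eta_{t_n}$. For $p\in T_\eta$ and $z\in T^2(p)$, there are $z_n\to z$ with
$$p+t_nz_n\in K_{t_n},\qquad\varphi_n(p+t_nz_n)\to-\langle\eta,z\rangle.\tag{3.2}$$
Together with (2.1) and a diagonal argument, this gives (i). We also have
$$\operatorname{dist}(y,K_t)=O(t)\quad\text{uniformly for $y$ in bounded subsets of }T.\tag{3.3}$$
Indeed, the intersection of $T$ with a cube is a polytope. The estimate holds at each vertex $y$ because $T^2(y)\neq\emptyset$, and $\operatorname{dist}(\cdot,K_t)$ is convex.

We now prove (ii). Put $p=v+h$ and $p_n=v_n+h$. A linear inequality defining $T$ that is active at $p$ is active at both $v$ and $d$, so it takes the same value at $p_n$ as at $v_n$. Hence $p_n\in T$ for large $n$. Let
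$$\alpha_n:=\varphi_n(v_n)=-t_n^{-1}\langle\eta,p_n\rangle,\qquad\bar p_n:=P_{T_\eta}(p_n).$$
Then $\liminf\alpha_n\ge q(v)$ and $\bar p_n\to p$. By Lemma 2.2, $\|p_n-\bar p_n\|\le\kappa t_n\alpha_n$.

We construct two feasible points. First, by (3.3) there are $c>0$ and $a_n\in K_{t_n}$ with $\|a_n-p_n\|\le ct_n$. Second, since $T_\eta$ is polyhedral, we can write $\bar p_n=(1-\tau_n)p+\tau_np_n'$, where $0\le\tau_n\to0$ and $(p_n')$ is bounded in $T_\eta$. Choose $z\in T^2(p)$ with $-\langle\eta,z\rangle<q(p)+\varepsilon/2$, and $z_n$ as in (3.2). By (3.3), choose bounded $z_n'$ with $p_n'+t_nz_n'\in K_{t_n}$. Then, for large $n$,
$$b_n:=\bar p_n+t_n\big((1-\tau_n)z_n+\tau_nz_n'\big)\in K_{t_n},\qquad0\le\varphi_n(b_n)\le q(p)+\varepsilon/2.$$

Put $\Theta=c\|\eta\|+q(v)+1$ and $\theta_n=\min\{1,\Theta/\alpha_n\}$, with $\theta_n=1$ if $\alpha_n=0$. Define
$$h_n:=(1-\theta_n)a_n+\theta_nb_n-v_n.$$
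Then $v_n+h_n\in K_{t_n}$. Since $\theta_n\alpha_n\le\Theta$,
$$h_n-h=(1-\theta_n)(a_n-p_n)+\theta_n(b_n-\bar p_n)+\theta_n(\bar p_n-p_n)=O(t_n).$$
Finally,
$$-\frac{\langle\eta,h_n\rangle}{t_n}=(1-\theta_n)(\varphi_n(a_n)-\alpha_n)+\theta_n\varphi_n(b_n)-\theta_n\alpha_n\le(1-\theta_n)c\|\eta\|+q(p)+\frac\varepsilon2-\theta_n\alpha_n.$$
If $\theta_n=1$, we use $\alpha_n\ge q(v)-\varepsilon/2$, which holds for large $n$. If $\theta_n<1$, we use $\theta_n\alpha_n=\Theta$. In both cases (3.1) follows. □

**Definition 3.2.** [20] Let $X$ also be a vector lattice in which $x\mapsto x\vee0$ is norm continuous. We call $K$ a *set with bounds* if it contains the order interval $[x\wedge y,x\vee y]$ whenever $x,y\in K$.

The standard examples are the sets $\{x\mid a\le x\le b\text{ a.e.}\}$ in $L^2$ and in $H^1_0$. The next proof uses truncation as in [11, 12]. Its special case $v_n=0$ corresponds to Wachsmuth's theorem that sets with bounds are $n$-polyhedric [20].

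**Proposition 3.2.** *A set with bounds has the transfer property at each of its points, and $q_\eta=\delta_{T_\eta}$ for all $\eta\in N$.*

*Proof.* Let $t_n\to0^+$, $K_{t_n}\ni v_n\to v$, $d\in T$, and $h=(d-v)/2$. Let $L$ be as in Definition 3.1. We claim that there are $h_n\to h$ with
$$v_n+h_n\in K_{t_n},\qquad Lh_n=Lh\qquad\text{for large }n.\tag{3.4}$$

The order interval $I=[0\wedge2h,0\vee2h]$ is symmetric about $h$. Choose $K_{t_n}\ni d_n\to d$ and put $y_n=d_n-v_n$. For $k\in I$, let
$$\pi_n(k):=\big(k\vee(0\wedge y_n)\big)\wedge(0\vee y_n).$$
Then $\pi_n(k)\to k$ and $\pi_n(k)\in[0\wedge k,0\vee k]\subseteq I$. Moreover,
$$v_n+\pi_n(k)\in[v_n\wedge d_n,v_n\vee d_n]\subseteq K_{t_n}.$$

Let $E=\operatorname{span}L(I-h)$, and choose $e_1,\dots,e_r\in I-h$ whose images form a basis of $E$. The vectors $L(\pi_n(h\pm e_j)-h)$ lie in $E$ and tend to $\pm Le_j$. For large $n$, their convex hull therefore contains a ball of $E$ about the origin with fixed radius $\rho>0$.

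The vectors $c_n:=L(\pi_n(h)-h)\in E$ tend to zero. If $c_n=0$, take $h_n=\pi_n(h)$. Otherwise choose a convex combination $k_n$ of the points $\pi_n(h\pm e_j)$ with $L(k_n-h)=-\rho c_n/\|c_n\|$, and take
$$h_n=\frac{\rho\,\pi_n(h)+\|c_n\|k_n}{\rho+\|c_n\|}.$$
Since $(k_n)$ is bounded, the claim follows.

Applying (3.4) with $v_n=0$, $d\in T_\eta$, and $L=\langle\eta,\cdot\rangle$ gives $q_\eta=\delta_{T_\eta}$ and Definition 3.1(i). Applying it to the map $(L,\langle\eta,\cdot\rangle)$ gives (ii). □

We turn to the chain rule. Let $D\subseteq Y$ be a closed convex cone, and let $G:Z\times X\to\mathcal L(X,Y)$ be Fréchet differentiable at $(w_0,x_0)$. Put
$$G_\lambda(w,x):=G(w,x)^*\lambda,\qquad L:=G(w_0,x_0),\qquad A_\lambda(u,v):=[\nabla G(w_0,x_0)(u,v)]^*\lambda.$$
Fix $\lambda\in D$ such that $\eta:=-L^*\lambda\in N$. Assume that, for all $(\lambda',w)\in D\times Z$ near $(\lambda,w_0)$, the operator $G_{\lambda'}(w,\cdot)$ is continuous and strongly monotone on $X$ with a common modulus $\sigma>0$. The inclusion
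$$0\in G_{\lambda'}(w,x)+N_K(x)\tag{3.5}$$
then has a unique solution $\xi(\lambda',w)$, and
$$\sigma\|\xi(\lambda',w)-x_0\|\le\|G_{\lambda'}(w,x_0)-G_\lambda(w_0,x_0)\|.\tag{3.6}$$

We use the quasi-variational set of $\xi$ (see [7] and [10, Definition 3.2]) in which the weight is the variable with an unrestricted rate:
$$V(\lambda,u):=\Big\{v\ \Big|\ \exists t_n\to0^+,\ \exists u_n\to u,\ \exists\lambda_n\to\lambda\text{ in }D:\ \frac{\xi(\lambda_n,w_0+t_nu_n)-x_0}{t_n}\to v\Big\}.$$
Let $\operatorname{Sol}(\lambda,u)$ be the set of $v\in T_\eta$ such that
$$\langle A_\lambda(u,v),d-v\rangle+q_\eta(d)-q_\eta(v)\ge0\quad\text{for all }d\in T_\eta\text{ with }L(d-v)\in D^\circ.\tag{3.7}$$

**Theorem 3.1.** *In this setting, suppose that $K$ has the transfer property at $x_0$. For $\mu\in D$, $t_n\to0^+$, and $u_n\to u$, the limit*
$$\xi'(\lambda;\mu,u):=\lim_n t_n^{-1}\big(\xi(\lambda+t_n\mu,w_0+t_nu_n)-x_0\big)$$
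*exists and is the unique solution $v$ of $0\in A_\lambda(u,v)+L^*\mu+\partial q_\eta(v)$. Moreover,*
$$V(\lambda,u)=\operatorname{cl}\{\xi'(\lambda;\mu,u)\mid\mu\in D\}=\operatorname{Sol}(\lambda,u).\tag{3.8}$$

*Proof.* Write $q=q_\eta$, $A=A_\lambda$, and $\varphi_n=\varphi^\eta_{t_n}$.

*Step 1: the directional derivative.* This is the scalar argument of [14, 15]. The linear operator $A(0,\cdot)$ is $\sigma$-coercive, so the stated inclusion has a unique solution $v$. Let $g=A(u,v)+L^*\mu$, and let $v_n$ be the difference quotients. Choose $\hat v_n\to v$ with $\varphi_n(\hat v_n)\to q(v)$. We have
$$G_{\lambda+t_n\mu}(w_0+t_nu_n,x_0+t_n\hat v_n)=-\eta+t_ng_n,\qquad g_n\to g.$$
Strong monotonicity and (3.5) give
$$\sigma\|\hat v_n-v_n\|^2\le\varphi_n(\hat v_n)-\varphi_n(v_n)+\langle g_n,\hat v_n-v_n\rangle.$$
Since $\varphi_n\ge0$, the sequence $(v_n)$ is bounded. Along any subsequence with $v_n\rightharpoonup\bar v$, the upper limit of the right side is at most $q(v)-q(\bar v)+\langle g,v-\bar v\rangle\le0$. Hence $v_n\to v$. As $V(\lambda,u)$ is closed, it contains the middle set in (3.8).

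*Step 2: $V(\lambda,u)\subseteq\operatorname{Sol}(\lambda,u)$.* Let $v_n\to v$ be quotients as in the definition of $V(\lambda,u)$. By (3.5), there are $g_n\to A(u,v)$ such that
$$\langle L^*\lambda_n+t_ng_n,p-v_n\rangle\ge0\quad\text{for all }p\in K_{t_n}.\tag{3.9}$$
Taking $p=0$ gives $\langle\eta,v\rangle\ge0$ in the limit, so $v\in T_\eta$.

Let $d$ be as in (3.7), and take $h$ and $h_n$ from Definition 3.1. We have $\langle\lambda_n,Lh\rangle\le0=\langle\lambda,Lh\rangle$. Therefore
$$\langle\lambda_n,Lh_n\rangle=-\langle\eta,h_n\rangle+\langle\lambda_n-\lambda,Lh\rangle+\langle\lambda_n-\lambda,L(h_n-h)\rangle\le-\langle\eta,h_n\rangle+o(t_n),$$
whatever the rate at which $\lambda_n\to\lambda$. Insert $p=v_n+h_n$ in (3.9), divide by $t_n$, and use (3.1). Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$0\le\langle A(u,v),h\rangle+q(v+h)-q(v)\le\tfrac12\big(\langle A(u,v),d-v\rangle+q(d)-q(v)\big).$$

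*Step 3: approximation by directional derivatives.* Let $v\in\operatorname{Sol}(\lambda,u)$. For $k\in\mathbb N$, let $v_k$ solve
$$0\in A(u,v_k)+kL^*P_D(L(v_k-v))+\partial q(v_k).$$
A solution exists because the single-valued part is Lipschitz and strongly monotone. By Step 1, $v_k=\xi'(\lambda;\mu_k,u)$ with $\mu_k=kP_D(L(v_k-v))\in D$. Testing with $v$ and using $\langle P_Dy,y\rangle=\|P_Dy\|^2$, we get
$$\sigma\|v_k-v\|^2+k\|P_D(L(v_k-v))\|^2+\big[\langle A(u,v),v_k-v\rangle+q(v_k)-q(v)\big]\le0.$$
Thus $(v_k)$ is bounded and $P_D(L(v_k-v))\to0$. Every weak cluster point $d$ of $(v_k)$ therefore lies in $T_\eta$ and satisfies $L(d-v)\in D^\circ$. By (3.7) and weak lower semicontinuity of $q$, the bracket has nonnegative lower limit. Hence $v_k\to v$, and (3.8) is proved. □

## 4. Sensitivity Analysis of Variational Inequalities

Let $H:X\to X$ be continuous, strongly monotone, and Fréchet differentiable at $x_0$. Let $M(z)$ be the solution of $z\in H(x)+N_K(x)$, and suppose that $M(z_0)=x_0$.

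**Proposition 4.1.** *Let $K$ have the transfer property at $x_0$. Then $M$ is directionally differentiable at $z_0$. For every finite dimensional compact convex set $Q\ni z_0$,*
$$\overline W\big(M|_Q,(z_0,M(z_0))\big)=\operatorname{cl}M'\big(z_0;\operatorname{cone}(Q-z_0)\big).\tag{4.1}$$

*Proof.* Apply Theorem 3.1, with no parameter $w$, to
$$Y=\mathbb R\times\operatorname{span}(Q-z_0),\quad D=\operatorname{cone}(\{1\}\times(Q-z_0)),\quad G_{(\tau,y)}(x)=\tau(H(x)-z_0)-y,\quad\lambda=(1,0).$$
Here $\xi(\tau,y)=M(z_0+y/\tau)$. So the derivatives in (4.1) exist, and the right side of (4.1) equals $V(\lambda,0)$. Since $Q$ may be any segment issuing from $z_0$, the map $M$ is directionally differentiable at $z_0$.

Clearly $0\in V(\lambda,0)\subseteq\overline W(M|_Q,(z_0,x_0))$. Conversely, for a nonzero element of this variational set, (3.6) forces $r_n\to0$ in Definition 2.1(i). Such an element thus belongs to $V(\lambda,0)$. □

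Formula (4.1) is a chain rule for $M$ composed with the inclusion of $Q$, and it requires no qualification relating $Q$ to $K$. The next two lemmas prepare its converse. In the rest of this section, $\dim X<\infty$.

**Lemma 4.1.** *If $T$ is not polyhedral, there are $\eta\in N$ and $d\in X$ such that $x_s:=P_K(x_0+\eta+sd)$ satisfies $x_s\ne x_0$ for all $s>0$ and $\|x_s-x_0\|=o(s)$.*

*Proof.* The cone $N$ is not polyhedral. By Lemma 2.3, there are $\eta\in N$ and $d\in\operatorname{cl}\operatorname{cone}(N-\eta)\setminus\operatorname{cone}(N-\eta)$. Since $P_K^{-1}(x_0)=x_0+N$ and $P_K$ is nonexpansive,
$$0<\|x_s-x_0\|\le\operatorname{dist}(\eta+sd,N)=o(s).\qquad\square$$

The second lemma shows that a lack of parabolic regularity produces a jump in the derivatives of the projection.

**Lemma 4.2.** *Let $T$ be polyhedral, and let $P_K$ be directionally differentiable at every point of $x_0+N$. If $K$ is not parabolically regular at $x_0$, then there are $\eta,\eta'\in N$, $u\in X$, and numbers $\alpha<\beta$ such that*
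$$\langle u,P_K'(x_0+\eta+s\eta';u+\gamma\eta')\rangle\le\alpha\qquad(s>0,\ \gamma\in\mathbb R),\tag{4.2}$$
$$\langle u,P_K'(x_0+\eta;u+\gamma\eta')\rangle\ge\beta\qquad(\gamma\ge0).\tag{4.3}$$

*Proof.* We assume that no such data exist and prove parabolic regularity. By Lemma 2.1, $K$ is twice epi-differentiable at $x_0$ for every normal vector.

*Step 1: continuity with respect to the normal.* For a function $q$, put
$$\mathcal E(q,u):=\sup_v\{2\langle u,v\rangle-\|v\|^2-2q(v)\}.$$
Suppose that $q$ is proper, lower semicontinuous, convex, and positively homogeneous of degree two. The supremum is then attained at $v=\operatorname{prox}_q(u)$. Differentiation along the ray through $v$ gives $\langle u,v\rangle=\|v\|^2+2q(v)$, and so
$$\mathcal E(q,u)=\langle u,\operatorname{prox}_q(u)\rangle.\tag{4.4}$$

Fix $\eta,\eta'\in N$. The functions $q_{\eta+s\eta'}$ are nondecreasing in $s\ge0$. For $s>0$, their domains lie in $T_{\eta+s\eta'}\subseteq\eta'^\perp$. Hence
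$$\tilde q:=\inf_{s>0}q_{\eta+s\eta'}\ \ge\ \bar q:=q_\eta+\delta_{\eta'^\perp},$$
and $\tilde q$ is convex. For $u\in X$, put $\alpha=\mathcal E(\tilde q,u)$ and $\beta=\mathcal E(\bar q,u)$. Then $\alpha\le\beta$.

For $s>0$, the point $\operatorname{prox}_{q_{\eta+s\eta'}}(u+\gamma\eta')$ does not depend on $\gamma$, so (4.4) gives (4.2). For $\gamma\ge0$, the point $v=\operatorname{prox}_{q_\eta}(u+\gamma\eta')$ lies in $T$, and
$$\langle u,v\rangle\ge\langle u+\gamma\eta',v\rangle=\mathcal E(q_\eta,u+\gamma\eta')\ge\mathcal E(\bar q,u+\gamma\eta')=\beta.$$
This is (4.3). Our assumption now forces $\alpha=\beta$ for every $u$. Thus $\tilde q+\frac12\|\cdot\|^2$ and $\bar q+\frac12\|\cdot\|^2$ have the same conjugate, and $\bar q$ is the lower semicontinuous hull of $\tilde q$. By [23, Theorem 7.4],
$$\inf_{s>0}q_{\eta+s\eta'}=q_\eta\quad\text{on }\operatorname{ri}\big(\operatorname{dom}q_\eta\cap\eta'^\perp\big).\tag{4.5}$$

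*Step 2: finiteness on faces.* Fix $v\in T$, and let $\Phi$ be the face of $T$ with $v\in\operatorname{ri}\Phi$. Since $T$ is polyhedral, $\Phi=T_{\eta'}$ for some $\eta'\in N$. Formula (4.5) with $\eta=0$, together with $q_{s\eta'}=sq_{\eta'}$, shows that $q_{\eta'}$ is finite on $\operatorname{ri}\Phi$.

Every $\eta\in N\cap v^\perp$ is orthogonal to $\Phi$. By Lemma 2.2,
$$|\langle\eta,p\rangle|\le\|\eta\|\operatorname{dist}(p,\Phi)\le\kappa\|\eta\|\,|\langle\eta',p\rangle|\qquad(p\in T).$$
So $q_\eta$ is finite on $\operatorname{ri}\Phi$ for every such $\eta$, and hence continuous relative to $\operatorname{ri}\Phi$. In particular, (4.5) applies at $v$.

*Step 3: parabolic recovery sequences.* Let $\eta\in N\cap v^\perp$, $\rho>q_\eta(v)$, and $t_n\to0^+$. By (4.5), choose $s>0$ with $q_{\eta+s\eta'}(v)<\rho$. By continuity, there is a simplex in $\operatorname{ri}\Phi$, of dimension $\dim\Phi$, that has $v$ in its relative interior and whose vertices $v^j$ satisfy $q_{\eta+s\eta'}(v^j)<\rho$. Choose $v^j_n\to v^j$ with $\varphi_{t_n}^{\eta+s\eta'}(v_n^j)<\rho$ for large $n$.

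Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\Phi$. For large $n$, the point $v$ is a convex combination of the points $\Pi v_n^j$. The same combination $v_n$ of the points $v^j_n$ satisfies
$$v_n\in K_{t_n},\qquad\Pi v_n=v,\qquad\varphi^\eta_{t_n}(v_n)+s\varphi^{\eta'}_{t_n}(v_n)<\rho.$$
Consequently,
$$\|v_n-v\|\le\operatorname{dist}(v_n,\Phi)\le\kappa t_n\varphi_{t_n}^{\eta'}(v_n)\le\kappa t_n\rho/s.$$
The vectors $z_n=(v_n-v)/t_n\in t_n^{-1}(K_{t_n}-v)$ are therefore bounded and satisfy $\langle\eta,z_n\rangle>-\rho$.

*Step 4: the second-order tangent set.* Let $t_n\to0^+$ be a sequence along which $t_n^{-1}(K_{t_n}-v)$ has a Painlevé–Kuratowski limit $\mathcal T$. This set is closed and convex. By Step 3 it is nonempty, and its support function at $\eta\in N\cap v^\perp$ is at least $-q_\eta(v)$. The definition of $q_\eta$ gives the opposite inequality.

Let $z\in\mathcal T$, and take $x_n=x_0+t_nv+t_n^2z_n\in K$ with $z_n\to z$. For $y\in K$ and $c>0$, the points $(1-ct_n^2)x_n+ct_n^2y$ and $(1-ct_n)x_n+ct_nx_0$ belong to $K$ for large $n$. They show that $z+c(y-x_0)$ and $z-cv$ belong to $\mathcal T$. Hence the support function of $\mathcal T$ is $+\infty$ outside $N\cap v^\perp$.

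Thus $\mathcal T$ does not depend on $(t_n)$. Every sequence of subsets of $X$ has a convergent subsequence, so $T^2(v)$ exists and equals $\mathcal T$. This proves (2.1). □

For $\eta,\eta',u$ as in Lemma 4.2, we shall use the quotients
$$v_t(s):=t^{-1}\big(P_K(x_0+\eta+s\eta'+tu)-x_0\big),\qquad s\ge0,\ t>0.\tag{4.6}$$
They are continuous in $s$ and satisfy $\|v_t(s)\|\le\|u\|$, since $P_K(x_0+\eta+s\eta')=x_0$.

**Theorem 4.1.** *Let $\dim X<\infty$, and let $M$ be the projection onto $K\times\mathbb R$. The following are equivalent.*

(a) *$T$ is polyhedral and $K$ is parabolically regular at $x_0$.*

(b) *At every $z_0$ with $M(z_0)=(x_0,0)$, the map $M$ is directionally differentiable and (4.1) holds for all compact convex sets $Q\ni z_0$.*

*Proof.* Condition (a) passes to $K\times\mathbb R$ at $(x_0,0)$. So (a) implies (b) by Propositions 3.1 and 4.1.

Assume (b). Suppose that $T$ is not polyhedral. Take $\eta,d$ from Lemma 4.1, and let $z_0=(x_0+\eta,0)$ and $Q=[z_0,z_0+(d,0)]$. The right side of (4.1) is $\{0\}$. The left side contains $(v,0)$ for any cluster point $v$ of $(x_s-x_0)/\|x_s-x_0\|$ as $s\to0^+$. This contradiction shows that $T$ is polyhedral.

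Suppose next that $K$ is not parabolically regular at $x_0$. Take the data from Lemma 4.2, and let
$$z_0=(x_0+\eta,0),\qquad Q=z_0+\operatorname{conv}\{0,(\eta',0),(u,1)\}.$$
By (4.3) and positive homogeneity, every point $(v,1)$ of the right side of (4.1) satisfies $\langle u,v\rangle\ge\beta$. By (4.2), there are $s_n,t_n\to0^+$ with $\langle u,v_{t_n}(s_n)\rangle\le\alpha+1/n$. A cluster point $v$ of $v_{t_n}(s_n)$ gives a point $(v,1)$ of the left side with $\langle u,v\rangle\le\alpha$, a contradiction. □

## 5. Sensitivity Analysis of Vector Equilibrium Problems

Let $C\ne Y$ be a closed convex cone with an interior point $e$, and let $B=\{\lambda\in C^*\mid\langle\lambda,e\rangle=1\}$. This is a compact base of $C^*$. For $f:X\times X\times Z\to Y$, the weak solution map is
$$S(w):=\{x\in K\mid f(x,y,w)\notin-\operatorname{int}C\ \text{ for all }y\in K\}.\tag{5.1}$$
We call the problem *admissible* at $(w_0,x_0)$ if $x_0\in S(w_0)$ and the following hold.

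(A1) $f(x,x,w)=0$, and $f(x,\cdot,w)$ is $C$-convex and differentiable, for all $x$ and $w$.

(A2) $G(w,x):=\nabla_yf(x,x,w)$ is continuous in $x$ and Fréchet differentiable at $(w_0,x_0)$.

(A3) The operators $G_\lambda(w,\cdot)$, $\lambda\in B$, $w\in Z$, are strongly monotone with a common modulus $\sigma>0$.

Separating the convex set $f(x,K,w)+C$ from $-\operatorname{int}C$ shows that $x\in S(w)$ if and only if $x$ minimizes $\langle\lambda,f(x,\cdot,w)\rangle$ on $K$ for some $\lambda\in B$. In the notation of Section 3, with $D=C^*$, this means that
$$S(w)=\{\xi(\lambda,w)\mid\lambda\in B\}.\tag{5.2}$$
Let $\Lambda:=\{\lambda\in B\mid-L^*\lambda\in N\}$ be the set of weights that produce $x_0$.

**Definition 5.1.** An admissible problem is *linearizable* if the derivatives
$$\xi'(\lambda;\mu,u)=\lim_{t\to0^+}t^{-1}\big(\xi(\lambda+t\mu,w_0+tu)-x_0\big)$$
exist for all $\lambda\in\Lambda$, $\mu\in C^*$, and $u\in Z$, and, for every $u$,
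$$DS(u)=\Sigma(u):=\operatorname{cl}\{\xi'(\lambda;\mu,u)\mid\lambda\in\Lambda,\ \mu\in C^*\}.$$

Since $\xi$ is invariant under scaling of the weight, the directions $\mu\in C^*$ represent all feasible directions in $B$. The set $\Sigma(u)$ thus uses every weight in $\Lambda$ and every first-order variation of it.

**Theorem 5.1.** *Suppose that one of the following holds.*

(i) *$\dim X<\infty$, $T$ is polyhedral, and $K$ is parabolically regular at $x_0$.*

(ii) *$K$ is a set with bounds.*

*Then every problem on $K$ that is admissible at $(w_0,x_0)$ is linearizable, and $S$ is semi-differentiable at $(w_0,x_0)$. Moreover, $v\in DS(u)$ if and only if there is $\lambda\in\Lambda$ such that, with $\eta=-L^*\lambda$, we have $v\in T_\eta$ and*
$$\langle A_\lambda(u,v),d-v\rangle+q_\eta(d)-q_\eta(v)\ge0\quad\text{for all }d\in T_\eta\text{ with }L(d-v)\in-C.\tag{5.3}$$
*In case (ii), the terms containing $q_\eta$ vanish.*

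*Proof.* By Propositions 3.1 and 3.2, Theorem 3.1 applies at every $\lambda\in\Lambda$, with $D^\circ=-C$.

Let $v\in DS(u)$. By (5.2), $x_0+t_nv_n=\xi(\lambda_n,w_0+t_nu_n)$ for some $t_n\to0^+$, $(u_n,v_n)\to(u,v)$, and $\lambda_n\in B$. Along a subsequence, $\lambda_n\to\lambda\in B$. Passing to the limit in (3.5) gives $\lambda\in\Lambda$, so $v\in V(\lambda,u)$. Theorem 3.1 and the closedness of $\underline DS(u)$ now yield
$$DS(u)\subseteq\bigcup_{\lambda\in\Lambda}V(\lambda,u)=\bigcup_{\lambda\in\Lambda}\operatorname{Sol}(\lambda,u)\subseteq\Sigma(u)\subseteq\underline DS(u)\subseteq DS(u).$$
All these sets are therefore equal. □

**Example 5.1.** Let $X=K=\mathbb R^2$, $Z=\mathbb R$, $C=\mathbb R^2_+$, and $f(x,y,w)=\phi(y,w)-\phi(x,w)$, where
$$\phi(y,w)=\tfrac12\big(\|y-(w,w)\|^2,\ y_1^2+3y_2^2\big).$$
At $(w_0,x_0)=(0,0)$, we have $L=0$ and $\Lambda=B$. Theorem 5.1 gives
$$DS(u)=\{u\,(s,\ s/(3-2s))\mid0\le s\le1\}.$$
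The gap map $J$ of [10] assigns to $(w,x)$ the weakly minimal points of $f(x,K,w)$. Here $J(0,x)$ contains $-\phi(x,0)=O(\|x\|^2)$, whereas $\operatorname{dist}(x,S(0))=\|x\|$. Thus Robinson metric regularity fails.

For $a_1,\dots,a_m\in X$, the *location problem* is (5.1) with $Z=X$, $w_0=0$, $C=\mathbb R^m_+$, $e=(1,\dots,1)$, and
$$f_i(x,y,w)=\tfrac12\|y-a_i-w\|^2-\tfrac12\|x-a_i-w\|^2.$$
It satisfies (A1)–(A3), and $\xi(\lambda,w)=P_K(\sum_i\lambda_ia_i+w)$ for $\lambda\in B$. We can now state the main result.

**Theorem 5.2.** *Let $K$ be a closed convex subset of a Euclidean space and $x_0\in K$. The following are equivalent.*

(a) *$T$ is polyhedral and $K$ is parabolically regular at $x_0$.*

(b) *Every problem on $K$ that is admissible at a pair $(w_0,x_0)$ is linearizable.*

(c) *Every location problem on $K$ with two criteria and $x_0\in S(0)$ is linearizable.*

*Proof.* Theorem 5.1 shows that (a) implies (b), and (b) clearly implies (c).

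Assume (c). The choice $a_1=a_2=x_0+\eta$ shows that $P_K$ is directionally differentiable at $x_0+\eta$ for every $\eta\in N$.

Suppose that $T$ is not polyhedral. Take $\eta,d$ from Lemma 4.1, and put $a_1=x_0+\eta$ and $a_2=a_1+d$. Then $\Lambda=\{(1,0)\}$ and $\Sigma(0)=\{0\}$. However, the points $x_s\in S(0)\setminus\{x_0\}$ tend to $x_0$, so $DS(0)$ contains a unit vector. This contradicts (c).

Suppose next that $K$ is not parabolically regular at $x_0$. Take the data from Lemma 4.2, and put $a_1=x_0+\eta$ and $a_2=a_1+\eta'$. Then $\Lambda=B$. For $\lambda=(1-s,s)$ and $\mu\in\mathbb R^2_+$, nonexpansiveness of $P_K$ gives
$$\xi'(\lambda;\mu,u)=P_K'(x_0+\eta+s\eta';u+\gamma\eta'),\qquad\gamma=(1-s)\mu_2-s\mu_1.$$
Here $\gamma\ge0$ when $s=0$. By (4.2) and (4.3), no $v\in\Sigma(u)$ satisfies $\alpha<\langle u,v\rangle<\beta$.

On the other hand, for small $t$ the quotients (4.6) satisfy
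$$\langle u,v_t(1)\rangle<\frac{\alpha+\beta}2<\langle u,v_t(0)\rangle.$$
By continuity, there is $s_t\in[0,1]$ with $\langle u,v_t(s_t)\rangle=(\alpha+\beta)/2$. The vectors $v_t(s_t)$ are bounded, and $x_0+tv_t(s_t)\in S(tu)$. Any cluster point of them as $t\to0^+$ lies in $DS(u)\setminus\Sigma(u)$. This again contradicts (c), so (a) holds. □

**Remark 5.1.** For the cone of positive semidefinite matrices, (a) holds exactly at matrices of corank at most one. For a Lorentz cone of dimension at least three, it fails exactly at the vertex. Every closed convex cone is polyhedric at its vertex in the sense of [11, 12]. Hence polyhedricity, which suffices for scalar problems, cannot replace condition (ii) of Theorem 5.1.

The formula extends to moving constraints with a convex graph.

**Corollary 5.1.** *Let $X$ and $Z$ be Euclidean, replace $K$ in (5.1) by $K(w)$, and let $x_0\in S(w_0)$. Assume (A1)–(A3) and the following.*

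(i) *$G$ is Lipschitz in $w$, uniformly in $x$.*

(ii) *$\Gamma:=\operatorname{gr}K$ is closed and convex, and $w_0\in\operatorname{int}\operatorname{dom}K$.*

(iii) *At $(w_0,x_0)$, the set $\Gamma$ is parabolically regular and has a polyhedral tangent cone.*

*Let $T_\eta$ and $q_\eta$ refer to $\Gamma$ at this point. Then $v\in DS(u)$ if and only if there are $\lambda\in B$ and $\zeta\in Z$ such that $\eta=(\zeta,-L^*\lambda)\in N_\Gamma(w_0,x_0)$, $(u,v)\in T_\eta$, and*
$$\langle A_\lambda(u,v),d-v\rangle+q_\eta(u,d)-q_\eta(u,v)\ge0\quad\text{whenever }(u,d)\in T_\eta\text{ and }L(d-v)\in-C.$$

*Proof.* Let $\ell$ be a common Lipschitz constant of $G_\lambda(\cdot,x)$ for $\lambda\in B$, and let $\rho=\sigma/2+\ell^2/(2\sigma)$. Define
$$\widetilde G_{(\zeta,\lambda)}(w,x):=\big(\rho\langle\lambda,e\rangle(w-w_0)-\zeta,\ G_\lambda(w,x)\big).$$
For $\lambda\in B$, this operator is strongly monotone on $Z\times X$ with modulus $\sigma/2$.

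For $w\in\operatorname{int}\operatorname{dom}K$, the cone $N_{K(w)}(x)$ is the projection of $N_\Gamma(w,x)$ onto $X$. For such $w$, it follows that $x\in S(w)$ if and only if
$$0\in\widetilde G_{(\zeta,\lambda)}(w,x)+N_\Gamma(w,x)\quad\text{for some }(\zeta,\lambda)\in Z\times B.$$
Test this inclusion with finitely many points $(w^j,y^j)\in\Gamma$ such that $w_0\in\operatorname{int}\operatorname{conv}\{w^j\}$. This shows that $\zeta$ stays bounded as $(w,x)\to(w_0,x_0)$.

The graph of $DS$ is therefore the union of the variational sets $V((\zeta,\lambda),0)$ of this parameter-free family, taken over the weights that produce $(w_0,x_0)$. Apply Proposition 3.1 and Theorem 3.1 with $D=Z\times C^*$. Here $D^\circ=\{0\}\times(-C)$, and the operator $L$ is replaced by $(u,v)\mapsto(-u,Lv)$. Thus (3.7) becomes the stated inequality. □

The next two examples show the two ways in which linearization fails.

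**Example 5.2.** Let $K=\{x\in\mathbb R^2\mid x_2\ge|x_1|^{3/2}\}$ and $x_0=0$. The tangent cone is a half-plane, and $K$ is twice epi-differentiable, with $q_\eta=\delta_{\{0\}}$ for every nonzero $\eta\in N$. Consider the location problem with $a_1=0$ and $a_2=(0,-1)$, and let $u=(1,0)$. Then $\Sigma(u)=\{0,u\}$. The quotients $v_t(s)$ have first coordinate in $[0,1]$ and second coordinate at most $\sqrt t$. Continuity in $s$ gives $DS(u)=[0,u]$.

**Example 5.3.** Let $\mathbb L=\{y\in\mathbb R^3\mid y_1\ge(y_2^2+y_3^2)^{1/2}\}$ and $K=\mathbb R\times\mathbb L$. In the plane $\{(s,-1,s,r)\mid s,r\in\mathbb R\}$, choose a triangle whose relative interior contains the disc $s^2+r^2\le1$. Let $Q=\operatorname{conv}\{a_1,a_2,a_3\}$ be any sufficiently close triangle in $\mathbb R^4$.

The set $Q\cap(\mathbb R\times(-\mathbb L))$ is a solid ellipse in $\operatorname{ri}Q$. The first coordinate has a unique maximizer $(s_0,\eta)$ on it. The point $x_0=(s_0,0)$ then solves the location problem with a unique weight.

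The directions of the plane of $Q$ are spanned by vectors $(1,b)$ and $(0,d)$, where $(0,d)$ is tangent to the ellipse at $(s_0,\eta)$. Hence, for small $r\ne0$,
$$0<\|P_{\mathbb L}(\eta+rd)\|=\operatorname{dist}(\eta+rd,-\mathbb L)=O(r^2).$$
It follows that every $(\tau,y)\in\Sigma(0)$ satisfies $\|y\|\le\|b\||\tau|$, while $DS(0)$ contains a vector $(0,y)$ with $\|y\|=1$. Thus, for an open set of data $(a_1,a_2,a_3)$, the problem has a solution at which it is not linearizable.

We end with a computational contrast. Let $K$ be a polyhedron in a Euclidean space and $C=\mathbb R^m_+$. By (5.3) and linear programming duality, a vector $v\in T$ belongs to $DS(u)$ if and only if the linear system
$$\lambda\in B,\qquad\mu\ge0,\qquad-L^*\lambda\in N\cap v^\perp,\qquad-A_\lambda(u,v)-L^*\mu\in N\cap v^\perp$$
is solvable. For Lorentz cones, no polynomial-time test exists unless $\mathrm P=\mathrm{NP}$.

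**Proposition 5.1.** *Consider location problems on $K=\mathbb L^m$ with rational points $a_1,\dots,a_m$ and $x_0=0\in S(0)$, where $m$ is part of the input. It is NP-hard to decide whether a given rational vector belongs to $DS(0)$.*

*Proof.* Given integers $c_1,\dots,c_k$, let $m=k+1$. For $s\in\mathbb R^k$, put $\ell_j(s)=s_j$ for $j\le k$ and $\ell_m(s)=\sum_jc_js_j$. Define
$$a(s)=\big((-1,1,\ell_j(s))\big)_{j=1}^m.$$
Let $a_1,\dots,a_m$ be the values of $a$ at the $k$ unit vectors and at $(-1,\dots,-1)$. These arguments are the vertices of a simplex $\Delta$ with $0\in\operatorname{int}\Delta$, and $S(0)=P_K(a(\Delta))$.

With $\varrho=\sqrt{1+\tau^2}$ and $g=(1,1,0)$,
$$P_{\mathbb L}(-1,1,\tau)=\frac{\varrho-1}2\Big(1,\frac1\varrho,\frac\tau\varrho\Big)=\frac{\tau^2}4g+O(|\tau|^3).$$
So $P_K(a(s))=\frac14(\ell_j(s)^2g)_j+O(\|s\|^3)$, and this vector vanishes only at $s=0$. Since $P_K$ is nonexpansive, $DS(0)$ is the contingent cone of $S(0)$ at the origin. Hence
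$$DS(0)=\{(\ell_j(s)^2g)_{j=1}^m\mid s\in\mathbb R^k\}.$$
This set contains $(g,\dots,g,0)$ if and only if $\sum_jc_js_j=0$ for some $s\in\{-1,1\}^k$. The latter is the NP-complete partition problem [24]. □

## 6. Concluding Remarks

For smooth, cone-convex, strongly monotone vector equilibrium problems in finite dimensions, linearization at a point is valid for all data exactly when the constraint set is parabolically regular there and has a polyhedral tangent cone. The same condition characterizes the chain rule (4.1) for the projection onto $K\times\mathbb R$. In infinite dimensions we proved sufficiency for sets with bounds, but we did not obtain a characterization. For moving constraints we likewise proved only sufficiency, and general set-valued bifunctions were not treated.

## References

[1] T. Tanino, Sensitivity analysis in multiobjective optimization, J. Optim. Theory Appl. 56 (1988), 479-499.

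[2] D.T. Luc, M. Soleimani-damaneh, M. Zamani, Semi-differentiability of the marginal mapping in vector optimization, SIAM J. Optim. 28 (2018), 1255-1281.

[3] N.X.D. Bao, T.H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints, arXiv:2606.28965, 2026.

[4] B. Gebken, S. Peitz, M. Dellnitz, On the hierarchical structure of Pareto critical sets, J. Global Optim. 73 (2019), 891-913.

[5] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, SIAM J. Optim. 30 (2020), 2659-2686.

[6] P.Q. Khanh, N.D. Tuan, Variational sets of multivalued mappings and a unified study of optimality conditions, J. Optim. Theory Appl. 139 (2008), 47-65.

[7] N.L.H. Anh, P.Q. Khanh, L.T. Tung, Variational sets: calculus and applications to nonsmooth vector optimization, Nonlinear Anal. 74 (2011), 2358-2379.

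[8] S.J. Li, M.H. Li, Sensitivity analysis of parametric weak vector equilibrium problems, J. Math. Anal. Appl. 380 (2011), 354-362.

[9] N.L.H. Anh, On sensitivity analysis of parametric set-valued equilibrium problems under the weak efficiency, Positivity 23 (2019), 139-159.

[10] Q. Wang, M. Lv, C. Fan, J.-C. Yao, Y. Zhai, Variational sets and applications to sensitivity analysis, J. Nonlinear Var. Anal. 9 (2025), 111-131.

[11] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal. 22 (1976), 130-185.

[12] A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, J. Math. Soc. Japan 29 (1977), 615-631.

[13] R.T. Rockafellar, Generalized second derivatives of convex functions and saddle functions, Trans. Amer. Math. Soc. 322 (1990), 51-77.

[14] C.N. Do, Generalized second-order derivatives of convex functions in reflexive Banach spaces, Trans. Amer. Math. Soc. 334 (1992), 281-301.

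[15] C. Christof, G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, Appl. Math. Optim. 81 (2020), 23-62.

[16] G.M. Lee, D.S. Kim, B.S. Lee, N.D. Yen, Vector variational inequality as a tool for studying vector optimization problems, Nonlinear Anal. 34 (1998), 745-765.

[17] M. Benko, On inner calmness*, generalized calculus, and derivatives of the normal cone mapping, J. Nonsmooth Anal. Optim. 2 (2021), arXiv:1910.13309.

[18] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[19] A. Mohammadi, B.S. Mordukhovich, M.E. Sarabi, Parabolic regularity in geometric variational analysis, Trans. Amer. Math. Soc. 374 (2021), 1711-1763.

[20] G. Wachsmuth, A guided tour of polyhedric sets, J. Convex Anal. 26 (2019), 153-188.

[21] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263-265.

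[22] V. Klee, Some characterizations of convex polyhedra, Acta Math. 102 (1959), 79-107.

[23] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[24] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, New York, 1972, pp. 85-103.
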